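# The Sharp Width at Which Linearized Attention Enters the Kernel Regime, on Every Dataset and Under a Causal Mask

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based influence methods assume that a finite network is close to its neural tangent kernel (NTK). For a ReLU layer on linearized attention, Miñoza et al. (2026) showed that width of order $\kappa^6\log n/\varepsilon^2$ suffices, where $\kappa$ is the condition number of the input Gram matrix. Their necessary width can fall short of the truth by a factor of order $n^2$.

This paper determines the width up to universal constants on every dataset, with no assumption on rank or incoherence. Once the width $m$ exceeds $\log^4(2n)/64$, the expected spectral error of the empirical NTK is of exact order $\Gamma/\sqrt m$. Here $\Gamma$ is an explicit, dimension-free function of the attention features. The worst case under a causal mask, previously open, is then shown to be of order $\kappa\nu^5\log^4(3n/\nu)/\varepsilon^2$, where $\nu=\min(\kappa,n)$. Without the mask it is of order $\kappa^3\nu^3\log(3n/\nu)/\varepsilon^2$ for small $\varepsilon$.

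## 1 Introduction

The NTK (Jacot et al., 2018) describes an infinitely wide network, so applying it to a finite one requires knowing how wide is wide enough. Miñoza et al. (2026) ask this for a ReLU layer fed by linearized attention. Their criterion for entering the kernel regime is

$$\|K_m-K_\infty\|\le\varepsilon\,\lambda^+_{\min}(K_\infty),\tag{1}$$

where $K_m$ is the empirical NTK at width $m$, $K_\infty$ is its limit, and $\lambda^+_{\min}$ is the smallest positive eigenvalue.

Their main result (Theorem 4.4) gives the sufficient width $\kappa^6\log n/\varepsilon^2$ for $n$ linearly independent inputs, with a variant for rank-deficient inputs. Their Theorem 4.5 gives the necessary width $1/(8\varepsilon^2\lambda_{\min}(K_\infty)^2)$ for row-normalized features, and shows it tight on a two-point family. Neither bound identifies the width that a general dataset needs. A matching lower bound and the causally masked case are both listed there as open (Appendices E.3 and E.4).

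### 1.1 Contributions

Theorem 4.1 replaces both bounds by one formula, which is necessary and sufficient on each individual dataset. The theorem holds for any fixed feature map, so it also covers row-normalized, stacked and softmax attention with frozen projections. Corollary 4.2 removes the logarithm under very mild spectral decay, and reduces $\kappa^6$ to at most $\kappa^3\min(\kappa,n)^3$.

Theorem 4.4 settles the causal case for all $n$ and $\kappa$ (both at least 4). For $\kappa\le\sqrt n$, the mask raises the worst-case width from $\kappa^6\log n$ to $\kappa^6\log^4n$. For $\kappa\ge n$, it lowers the width from $\kappa^3n^3$ to $\kappa n^5$.

## 2 Related Work

Concentration of the two-layer NTK on fixed data is usually proved entrywise (Du et al., 2019) or by matrix Bernstein and Chernoff bounds (Tropp, 2012). Miñoza et al. (2026), the closest work, use matrix Bernstein. Zhu (2026) sharpens Bernstein certificates with a data-conditional variance. Karhadkar et al. (2024) and Zandieh et al. (2021) study weaker goals, namely keeping the smallest eigenvalue and approximating the kernel in the semidefinite order. These works give sufficient conditions, and do not characterize the error on each dataset.

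For Gaussian matrices with independent entries, a dimension-free two-sided formula is due to Latała, van Handel and Youssef (2018). Lemma A.5 adapts their decomposition into blocks of doubly exponential size. For dependent entries, Bandeira et al. (2023), Brailovskaya and van Handel (2024) and Bandeira et al. (2026) give bounds with dimension-dependent error terms. The last of these uses creation and annihilation operators, as does the first step of Lemma A.4.

Three further ideas are borrowed. Conditioning on some factors of a symmetric tensor comes from de Finetti arguments (Brandão and Harrow, 2013). The median split in Lemma A.6 follows Christ and Kiselev (2001). The use of a Hilbert matrix to make triangular truncation large is classical (Kwapień and Pełczyński, 1970).

## 3 Methodology

**Problem setup.** The data matrix $X\in\mathbb R^{n\times d}$ has unit rows $x_i$. Its Gram matrix $G=XX^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and $\kappa(G)=\lambda_1/\lambda_n$. Unmarked norms are Euclidean or spectral. The symbols $c,C,\lesssim,\asymp$ refer to universal positive constants.

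### 3.1 Linearized Attention Architecture

**Definition 3.1.** *Linearized attention* outputs $Z=GX$. *Causal linearized attention* outputs $Z=LX$, where $L$ is the lower-triangular part of $G$, including the diagonal.

In both cases the rows $z_i$ satisfy $\|z_i\|\ge\langle z_i,x_i\rangle\ge1$. More generally, let $Z\in\mathbb R^{n\times d}$ be any matrix with nonzero rows, and put

$$\hat z_i=z_i/\|z_i\|,\qquad H=ZZ^\top,\qquad \hat H_{ij}=\langle\hat z_i,\hat z_j\rangle .$$

Thus $H=G^3$ without the mask and $H=LGL^\top$ with it.

The features feed $m$ ReLU neurons with fixed output signs and independent weights $w_r\sim\mathcal N(0,I_d)$. Let $\xi_i(w)=\mathbf 1[\langle w,z_i\rangle>0]$ and $\Xi(w)=\operatorname{diag}(\xi_i(w))$. Then

$$K_m=\frac1m\sum_{r=1}^m\Xi(w_r)H\,\Xi(w_r),\qquad [K_\infty]_{ij}=\|z_i\|\|z_j\|\,\chi(\hat H_{ij}),\qquad \chi(\tau)=\frac{\tau(\pi-\arccos\tau)}{2\pi}.$$

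Write $\Delta_m=K_m-K_\infty$. Let $m^\star(t)$ be the least width from which onward $\Pr(\|\Delta_m\|\le t)\ge15/16$. The threshold for (1) is $m^\star_\varepsilon=m^\star(\varepsilon\lambda^+_{\min}(K_\infty))$.

### 3.2 The Fluctuation Scale

**Definition 3.2.** For $a\in\mathbb R^d$, let $D_a=\operatorname{diag}(\langle\hat z_i,a\rangle)$. With $F$ ranging over subspaces of $\mathbb R^d$, set

$$c_k=\min_{\dim F<k}\ \max_{a\perp F,\ \|a\|\le1}\|D_aH\|,\qquad \Gamma=\|H\|+\max_{k\ge1}c_k\sqrt{\log k}.$$

The $c_k$ are the Gelfand numbers of the linear map $a\mapsto D_aH$.

## 4 Theoretical Analysis

The error $\Delta_m$ is first compared with a Gaussian matrix (Lemma A.1). All Hermite orders of the activation pattern contribute to that matrix. Together they contribute at most $C\Gamma$ (Lemmas A.3–A.5), and the first order alone contributes at least $c\Gamma$ (Lemmas A.6 and A.7).

**Theorem 4.1 (Sharp Width on Every Dataset).** *For every $Z$ with nonzero rows and every $m\ge\log^4(2n)/64$,*

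$$\sqrt m\;\mathbb E\|K_m-K_\infty\|\ \asymp\ \Gamma\ \asymp\ \mathbb E_{w\sim\mathcal N(0,I_d)}\|D_wH\|.\tag{2}$$

*Moreover, the following hold for $t>0$ and $0<\delta<1$.*

1. *If $m\ge C\big[(\Gamma^2+\|H\|^2\log(1/\delta))/t^2+\log^4(2n)\big]$, then $\|\Delta_m\|\le t$ with probability at least $1-\delta$.*
2. *Any width $m\ge1$ with $\Pr(\|\Delta_m\|\le t)\ge15/16$ satisfies $m\ge\|H\|^2/(64t^2)$. If $t\le\|H\|/\log^2(2n)$, it also satisfies $m\ge c\,\Gamma^2/t^2$.*

*In particular, whenever $\kappa^+(K_\infty):=\|K_\infty\|/\lambda^+_{\min}(K_\infty)$ is at least $\varepsilon\log^2(2n)$,*

$$m^\star_\varepsilon\ \asymp\ \frac{\Gamma^2}{\varepsilon^2\,\lambda^+_{\min}(K_\infty)^2}.\tag{3}$$

The proof is in Appendices A.1–A.5.

**Corollary 4.2 (Spectral Forms).** *Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H$. Then*

$$\mu_1^2\le\Gamma^2\lesssim\mu_1\max_k\mu_k\log2k .$$

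1. *If $\mu_k\log2k\le B\mu_1$ for all $k$ and $\kappa^+(K_\infty)\ge\varepsilon\log^2(2n)$, then $m^\star_\varepsilon$ equals $\kappa^+(K_\infty)^2/\varepsilon^2$ up to factors depending only on $B$.*
2. *For linearized attention with $\operatorname{rank}X=n$,*
$$m^\star_\varepsilon\lesssim\varepsilon^{-2}\kappa(G)^3\max_k\lambda_k^3\log2k+\log^4(2n),\qquad\text{where }\lambda_k\le\min(\kappa(G),n/k).$$

The proof is in Appendix A.5.

**Remark 4.3 (The Spectrum Does Not Determine $\Gamma$).** Let $d$ be a power of two and $n=2^d$. Compare $n/d$ copies of each coordinate vector with the cube $\{\pm d^{-1/2}\}^d$. Both have $X^\top X=(n/d)I$, so their matrices $H=G^3$ have the same spectrum.

For the first dataset, $\|D_wH\|=\|H\|\max_j|w_j|$, so $\Gamma\asymp\|H\|\sqrt{\log2d}$. For the second, the average of $\langle x_i,a\rangle^4$ is at most $3/d^2$ for unit $a$. Hence $c_1\le\|H\|\sqrt{3/d}$ and $\Gamma\asymp\|H\|$.

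### 4.1 Causal Masking

**Theorem 4.4 (Worst-Case Width With and Without the Mask).** *Let $d\ge n\ge4$, $\kappa\ge4$ and $\nu=\min(\kappa,n)$. Take suprema over all $X$ with unit rows, rank $n$ and $\kappa(G)\le\kappa$. For causal linearized attention and $0<\varepsilon\le1$,*

$$\sup_Xm^\star_\varepsilon\ \asymp\ \frac{\kappa\,\nu^5\log^4(3n/\nu)}{\varepsilon^2}.$$

*For unmasked linearized attention and $0<\varepsilon\le\log^{-2}(2n)$,*

$$\sup_Xm^\star_\varepsilon\ \asymp\ \frac{\kappa^3\nu^3\log(3n/\nu)}{\varepsilon^2}.$$

The proof is in Appendix A.6. At fixed $\kappa$, matrix Bernstein gives $\log^5n$ in the causal case. The correct power comes from Theorem 4.1.

## 5 Discussion

**A diagnostic.** By (2), $\Gamma$ can be estimated by drawing Gaussian vectors $w$ and computing $\|D_wH\|$. No network has to be built.

**The earlier gap.** For row-normalized features, the previous necessary width is $1/(8t^2)$, whereas the true order is $\Gamma^2/t^2$. If the features share a common direction, then $\Gamma\ge\|H\|$ is of order $n$. The previous bound is then short by a factor of order $n^2$.

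**The exponent six.** For unnormalized attention, Theorem 4.4 shows that $\kappa^6$ is attained while $\kappa\le n$. At fixed $n$, the growth is eventually cubic without the mask and linear with it.

## 6 Limitations

The results concern initialization, frozen attention projections and spectral-norm error. Failure of (1) does not by itself imply inaccurate predictions.

Some lower limit on $m$ is needed in (2). For $H=I$ the error never exceeds $1/2$, while $\Gamma\asymp\sqrt{\log2n}$. Widths between $\log n$ and $\log^4n$ are not settled here.

The suprema in Theorem 4.4 impose no incoherence, and the extremal datasets are coherent. Constants have not been optimized, and no experiments are reported.

## 7 Conclusion

Above a polylogarithmic floor, the width needed for spectral error $t$ is of order $\Gamma^2/t^2$ on every dataset. This closes the gap between the known sufficient and necessary widths, and it determines the worst-case cost of causal masking.

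# Supplementary Material

## A Theoretical Proofs and Derivations

Until Theorem 4.1 is proved, $Z$ is rescaled so that $\|H\|=1$. All projections are orthogonal. Three standard facts are used; see Janson (1997) for Wiener chaos and hypercontractivity.

- *Schur's inequality.* For every matrix $A$, the entrywise product satisfies $\|A\circ\hat H\|\le\|A\|$.
- *Gaussian concentration.* An $s$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^q}\le Cs\sqrt q$ for $q\ge2$.
- *Hypercontractivity.* A vector-valued element $\phi$ of the $p$-th Wiener chaos satisfies $\|\phi\|_{L^q}\le(q-1)^{p/2}\|\phi\|_{L^2}$ for $q\ge2$.

### A.1 The Gaussian Model and Its Factorization

Let $\mathcal F(w)=\Xi(w)H\Xi(w)-K_\infty$. This is a difference of two positive semidefinite contractions, so $\|\mathcal F\|\le1$. Let $W$ be the centered Gaussian matrix whose entries have the same covariances as those of $\mathcal F$.

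**Lemma A.1.** $\big|\sqrt m\,\mathbb E\|\Delta_m\|-\mathbb E\|W\|\big|\le15\big(\log^2(2n)/\sqrt m\big)^{1/3}$.

*Proof.* The argument is Lindeberg's replacement method. For symmetric $A$, let $\Psi(A)=\theta^{-1}\log\operatorname{tr}(e^{\theta A}+e^{-\theta A})$. Then

$$0\le\Psi(A)-\|A\|\le\log(2n)/\theta .$$

By Duhamel's formula and Hölder's inequality, the $j$-th derivative of the trace in direction $B$ is bounded in modulus by $(\theta\|B\|)^j$ times the trace. So the third derivative of $\Psi$ in direction $B$ is at most $6\theta^2\|B\|^3$ in modulus.

Replace the summands $\mathcal F(w_r)/\sqrt m$, one at a time, by $(\mathcal F(w_r')+\mathcal F(w_r''))/\sqrt{2m}$ with fresh weights. The first two moments agree, so Taylor's theorem gives

$$|\mathbb E\Psi(\sqrt m\Delta_m)-\mathbb E\Psi(\sqrt{2m}\Delta_{2m})|\le4\theta^2/\sqrt m .$$

Sum over $m,2m,4m,\dots$. The central limit theorem and the bounded second moments give $|\mathbb E\Psi(\sqrt m\Delta_m)-\mathbb E\Psi(W)|\le14\theta^2/\sqrt m$. Take $\theta=(\sqrt m\log2n)^{1/3}$. ∎

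**Definition A.2.** Let $\mathbf g\in\mathbb R^{d\times N}$ have independent standard Gaussian entries. Let $\beta_i\in\mathbb R^{n\times N}$ and $\rho_i=\beta_i\beta_i^\top$. The $n\times n$ matrix $Y$ with rows $z_i^\top\mathbf g\beta_i^\top$ is *admissible* if

$$\sum_iz_iz_i^\top\preceq I,\qquad\operatorname{tr}\rho_i\le1,\qquad\Sigma:=\sum_i\|z_i\|^2\rho_i\preceq I.$$

Define the seminorm $|a|_Y=\|\sum_i\langle z_i,a\rangle^2\rho_i\|^{1/2}$, and let $s(Y)=\max_{\|a\|=1}|a|_Y\le1$.

Three properties follow from the definition.

- If $P$ is a projection, then $YP$ is admissible, with $P\beta_i$ in place of $\beta_i$.
- $\mathbb EY^\top Y=\Sigma\preceq I$, and $\mathbb E\|Y^\top u\|^2=\|\sum_iu_iz_i\otimes\beta_i\|_F^2\le\|u\|^2$.
- $\|Y\|$ is $s(Y)$-Lipschitz in $\mathbf g$. Indeed, for unit $v$, one has $\|Yv\|^2\le\sum_i\|\mathbf g^\top z_i\|^2v^\top\rho_iv\le s(Y)^2\|\mathbf g\|_F^2$.

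**Lemma A.3.** *There are a universal constant $C_0$ and an admissible $Y$ such that $W$ has the law of $C_0(Y+Y^\top)$ and $|a|_Y\le\|D_aH\|$ for all $a$.*

*Proof.* **An isometric representation.** Let $\mathcal N$ be the operator that multiplies the $q$-th chaos of $w$ by $q$. With gradients read as Hermite series, the map $f\mapsto(\mathcal N+1)^{-1/2}\nabla f$ turns covariances into inner products.

Put $g_i=\langle w,\hat z_i\rangle$, and give $\xi_j$ the value $1/2$ on $\{g_j=0\}$. By the divergence theorem on the wedge $\{g_i,g_j>0\}$, the pairing of $\nabla(\xi_i\xi_j)$ with a polynomial $\varphi$ is

$$(2\pi)^{-1/2}\big(\hat z_i\,\mathbb E[\varphi\xi_j\mid g_i=0]+\hat z_j\,\mathbb E[\varphi\xi_i\mid g_j=0]\big).$$

The value $1/2$ makes this correct for $\hat z_j=\pm\hat z_i$ as well.

Let $h_p$ be the orthonormal Hermite polynomials. For a function $f$ on $\hat z_i^\perp$ with chaos components $f_q$, define

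$$T_if=(2\pi)^{-1/2}\sum_{p,q\ge0}\frac{h_p(0)}{\sqrt{p+q+1}}\,h_p(g_i)f_q .$$

Then $\xi_i\xi_j$ is mapped to $\hat z_i\otimes\alpha_{ij}+\hat z_j\otimes\alpha_{ji}$, where $\alpha_{ij}=T_i(\xi_j|_{\hat z_i^\perp})$. Since $h_p(0)^2\le(p+1)^{-1/2}$,

$$\|T_if\|_{L^2}^2\lesssim\sum_q(q+1)^{-1/2}\|f_q\|_{L^2}^2.\tag{4}$$

In particular, $\|\alpha_{ij}\|_{L^2}\lesssim1$.

**Replacing restriction by averaging.** Let $\mathcal E_i$ integrate out $g_i$, and put $r_{ij}=\alpha_{ij}-T_i\mathcal E_i\xi_j$. Write $\tau=\hat H_{ij}$. If $|\tau|=1$, then $r_{ij}=0$. Otherwise write $g_j=\tau g_i+\sqrt{1-\tau^2}\,g'$.

The step function has Hermite coefficients $b_q$ with $b_q^2=h_{q-1}(0)^2/(2\pi q)\le q^{-3/2}$ for $q\ge1$. In these terms,

$$\xi_j|_{\hat z_i^\perp}=\sum_qb_qh_q(g'),\qquad\mathcal E_i\xi_j=\sum_qb_q(1-\tau^2)^{q/2}h_q(g').$$

Hence (4) gives

$$\|r_{ij}\|_{L^2}^2\lesssim\sum_{q\ge1}q^{-2}\min(1,q\tau^2)^2\lesssim\tau^2 .$$

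Since $H_{ij}\hat H_{ij}\ge0$, it follows that for unit $v$,

$$\Big\|\sum_jH_{ij}v_j\alpha_{ij}\Big\|_{L^2}\lesssim\|(H\Xi v)_i\|_{L^2}+\big((H\circ\hat H)|v|\big)_i .$$

So every diagonal matrix $D$ satisfies

$$\sum_iD_{ii}^2\Big\|\sum_jH_{ij}v_j\alpha_{ij}\Big\|_{L^2}^2\lesssim\mathbb E\|DH\Xi v\|^2+\|(DH)\circ\hat H\|^2\lesssim\|DH\|^2.\tag{5}$$

**Conclusion.** Identify the span of the $\alpha_{ij}$ with $\mathbb R^N$. Let $\beta_i$ have rows $C_0^{-1}\langle\hat z_i,z_j\rangle\alpha_{ij}$ for $j=1,\dots,n$. Then $C_0Y_{ij}=H_{ij}\langle\mathbf g,\hat z_i\otimes\alpha_{ij}\rangle$, so $C_0(Y+Y^\top)$ has the covariances of $\mathcal F$.

Take $C_0$ large. Then $\operatorname{tr}\rho_i\le\|Z\hat z_i\|^2\le1$. Inequality (5) with $D=I$ gives $\Sigma\preceq I$, and with $D=D_a$ it gives $|a|_Y\le\|D_aH\|$. ∎

### A.2 The Bound at One Scale

**Lemma A.4.** *If $Y$ is admissible and $P$ is a projection of rank at most $k$, then $\mathbb E\|YP\|\lesssim1+s(Y)\sqrt{\log2k}$.*

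*Proof.* Write $s=s(Y)$. Let $\Lambda_p$ be the supremum of $\mathbb E\|Y\psi\|^2$ over $\mathbb R^n$-valued $\psi$ with $\mathbb E\|\psi\|^2=1$ that lie in a single chaos of $\mathbf g$ of degree at most $p$.

**Step 1: from $\Lambda_p$ to norms.** Multiplication by $Y$ changes the chaos degree by $\pm1$. It therefore has $L^2$ norm at most $\sqrt{2\Lambda_p}$ on polynomials of degree at most $p$. By duality, the same bound holds for $Y^\top$ on polynomials of degree at most $p-1$.

Summing over an orthonormal basis $\{v\}$ of the range of $P$ gives

$$\mathbb E\|YP\|^{4q}\le\sum_v\mathbb E\|(PY^\top YP)^qv\|^2\le k(2\Lambda_{2q})^{2q}.$$

Thus

$$\mathbb E\|YP\|\le2\sqrt{\Lambda_{2q}}\qquad\text{for }q=\lceil\log2k\rceil.\tag{6}$$

It remains to prove $\Lambda_p\lesssim1+s^2p$. Step 2 proves a weaker bound, and Step 3 uses that bound on small subspaces.

**Step 2: a first estimate.** Identify a unit element $\psi$ of the $p$-th chaos isometrically with a tensor in $\mathbb R^n\otimes(\mathbb R^d\otimes\mathbb R^N)^{\otimes p}$ that is symmetric in its $p$ slots.

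Write $Y=\sum_\mu\mathbf g_\mu A_\mu$ and $\mathbf g_\mu=\partial_\mu+\partial_\mu^*$. The degree-preserving part of $\mathbf g_\mu\mathbf g_{\mu'}$ is $\delta_{\mu\mu'}+\partial_\mu^*\partial_{\mu'}+\partial_{\mu'}^*\partial_\mu$. The operator $\partial_\mu^*\partial_{\mu'}$ acts as the sum, over slots, of the matrix unit $e_\mu e_{\mu'}^\top$. Consequently,

$$\mathbb E\|Y\psi\|^2=\langle\psi,\Sigma\psi\rangle+\sum_{r=1}^p\langle\psi,U^{(r)}\psi\rangle,\qquad U=\sum_iz_iz_i^\top\otimes U_i .\tag{7}$$

Here $U^{(r)}$ acts on $\mathbb R^n$ and slot $r$. The operator $U_i$ on $\mathbb R^{n\times N}$ has quadratic form $B\mapsto(\operatorname{tr}\beta_i^\top B)^2+\operatorname{tr}[(\beta_i^\top B)^2]$. In particular,

$$U_i\preceq\operatorname{vec}(\beta_i)\operatorname{vec}(\beta_i)^\top+\rho_i\otimes I.\tag{8}$$

Add indices $i$ with $\beta_i=0$ until $\sum_iz_iz_i^\top=I$. For $\mathbf i=(i_1,\dots,i_p)$, obtain $\psi_{\mathbf i}$ by contracting the $\mathbb R^d$ factor of each slot $r$ with $z_{i_r}$. Then $\pi(\mathbf i)=\|\psi_{\mathbf i}\|^2$ is a probability distribution, and

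$$\langle\psi,U^{(r)}\psi\rangle=\sum_{\mathbf i}\langle\psi_{\mathbf i},U_{i_r}^{(r)}\psi_{\mathbf i}\rangle .$$

Contractions $V_1,\dots,V_p$ with a common target space satisfy

$$\Big\|\sum_rV_rV_r^*\Big\|=\big\|[V_r^*V_{r'}]_{r,r'}\big\|\le1+\Big(\sum_{r\ne r'}\|V_r^*V_{r'}\|^2\Big)^{1/2}.$$

Apply this twice. For the second term of (8), take $V_r=\beta_{i_r}$. For the first, let $V_r$ insert the tensor $\beta_{i_r}$ into $\mathbb R^n$ and slot $r$. In both cases $\|V_r^*V_{r'}\|=\|\beta_{i_r}^\top\beta_{i_{r'}}\|$ for $r\ne r'$. This yields

$$\mathbb E\|Y\psi\|^2\le3+2\,\mathbb E_\pi\Big(\sum_{r\ne r'}\|\beta_{i_r}^\top\beta_{i_{r'}}\|^2\Big)^{1/2}.\tag{9}$$

Given $i_r$, the law of $i_{r'}$ has the form $i\mapsto z_i^\top\Omega z_i$, with $\Omega\succeq0$ and $\operatorname{tr}\Omega=1$. So the conditional mean of $\rho_{i_{r'}}$ is at most $s^2I$. Each squared norm in (9) is at most $\operatorname{tr}(\rho_{i_r}\rho_{i_{r'}})$, and hence has mean at most $s^2$. Therefore $\Lambda_p\le3+2ps$, and (6) gives

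$$(\mathbb E\|YP\|)^2\lesssim1+s\log2k.\tag{10}$$

**Step 3: localization.** Fix $p\ge1$ and a unit $\psi$ in the $p$-th chaos. Let $\Pi_i$ be the spectral projection of $\rho_i$ for eigenvalues above $1/p$. Its rank is at most $p$.

Split $\beta_i=\Pi_i\beta_i+(I-\Pi_i)\beta_i$. Both parts define admissible matrices with parameter at most $s$. For the second part, the right side of (9) is at most 5. So it suffices to treat the case $\beta_i=\Pi_i\beta_i$, in which (8) gives $U_i\preceq2\Pi_i\otimes I$.

Let $P_j$ project onto the sum of the ranges of $\Pi_{i_1},\dots,\Pi_{i_j}$, with $P_0=0$. It depends only on $i_1,\dots,i_j$ and has rank at most $p^2$. Put

$$\eta_j=\sum_{\mathbf i}\|\Pi_{i_{j+1}}(I-P_j)\psi_{\mathbf i}\|^2\qquad(0\le j<p).$$

Because $\Pi_{i_{j+1}}(I-P_j)=\Pi_{i_{j+1}}(P_{j+1}-P_j)$, these numbers sum to at most 1. Choose $j\le p/2$ with $\eta_j\le2/p$.

Contract each slot $r\le j$ of $\psi$ with $z_{i_r}\otimes e_{b_r}$, for all choices of indices. This produces a family of tensors $\phi$ with $\sum_\phi\|\phi\|^2=1$. Each $\phi$ is symmetric in the remaining slots, so it is an element of chaos $p-j$. Each comes with its own deterministic projection $P_j$. Formula (7) and symmetry give

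$$\sum_\phi\mathbb E\|Y\phi\|^2=\langle\psi,\Sigma\psi\rangle+(p-j)\langle\psi,U^{(p)}\psi\rangle\ge\tfrac12\mathbb E\|Y\psi\|^2,$$

$$\sum_\phi\mathbb E\|Y(I-P_j)\phi\|^2\le1+2p\eta_j\le5 .$$

For the remaining part, use Hölder's inequality, followed by (10), Gaussian concentration and hypercontractivity:

$$\mathbb E\|YP_j\phi\|^2\le\big\|\,\|YP_j\|\,\big\|_{L^{2p+2}}^2\,\|\phi\|_{L^{2+2/p}}^2\lesssim(1+s\log2p+s^2p)\,\|\phi\|^2 .$$

Finally, $s\log2p\lesssim s\sqrt p\le1+s^2p$. The last three displays give $\mathbb E\|Y\psi\|^2\lesssim1+s^2p$. ∎

### A.3 Combining the Scales

**Lemma A.5.** *Let $Y$ be admissible, and let $s_k=\min_{\dim F<k}\max_{a\perp F,\|a\|\le1}|a|_Y$. Then*

$$\mathbb E\|Y\|\lesssim\Theta:=1+\max_ks_k\sqrt{\log k}.$$

*Proof.* **A chain of subspaces.** Let $N_1=3$ and $N_{l+1}=N_l^6$. Subspaces $E_l\subset\mathbb R^n$ with $\dim E_l\le N_l$ are built inductively, starting from $E_0=\{0\}$ and any line $E_1$. Let $P_l$ project onto $E_l$, let $Q_l=P_l-P_{l-1}$, and let $\mathcal B_l$ be an orthonormal basis of the range of $Q_l$. Form $E_{l+1}$ by adding to $E_l$:

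- the eigenvectors of $\operatorname{Cov}(Yb)$ and $\operatorname{Cov}(Y^\top b)$ with eigenvalue above $N_l^{-4}$, for each $b\in\mathcal B_l$;
- the eigenvectors of $\sum_i\|P_Fz_i\|^2\rho_i$ with eigenvalue above $1/N_l$, where $F$ attains $s_{N_l}$;
- one new vector, unless the whole space has been reached.

The covariances have trace at most 1, and the second matrix has trace at most $N_l$. So $\dim E_{l+1}\le N_l+2N_l^5+N_l^2+1\le N_{l+1}$.

Decompose $Y=Y^0+Y^-+(Y^+)^\top$, where

$$Y^0=\sum_{|l-l'|\le1}Q_lYQ_{l'},\qquad Y^-=\sum_l(I-P_{l+1})YQ_l,\qquad Y^+=\sum_l(I-P_{l+1})Y^\top Q_l .$$

**The near part.** Splitting $a$ along $F$ and $F^\perp$ gives $s(YQ_{l+2})\le N_l^{-1/2}+s_{N_l}$. Hence $s(YQ_l)\lesssim6^{-l/2}\Theta$ for every $l\ge1$.

By Lemma A.4, $\mathbb E\|YQ_l\|\lesssim\Theta$ for each $l$. By concentration, the standard deviations of the $\|YQ_l\|$ sum to at most $C\Theta$. Thus

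$$\mathbb E\|Y^0\|\le3\,\mathbb E\max_l\|YQ_l\|\lesssim\Theta .$$

**The far parts.** For $b\in\mathcal B_l$, the covariance of $Y^\pm b$ has trace at most 1 and norm at most $N_l^{-4}$. So for a fixed unit vector $u$,

$$\mathbb E\|(Y^\pm)^\top u\|^2\le\sum_lN_l^{-3}\le1 .$$

Each of the three block diagonals of $Y^0$, or of its transpose, maps $u$ to a vector of $L^2$ norm at most 1. The decomposition of $Y$ therefore gives $\|Y^\pm u\|_{L^2}\le5$. Equivalently, $\|\mathbb E(Y^\pm)^\top Y^\pm\|\le25$.

For centered jointly Gaussian vectors $x,y$ with covariance blocks $C_x,C_y,C_{xy}$,

$$\operatorname{Var}\langle x,y\rangle=\operatorname{tr}(C_xC_y)+\operatorname{tr}(C_{xy}^2)\le2\|C_y\|\operatorname{tr}C_x .$$

Apply this to the entries of $(Y^\pm)^\top Y^\pm$ in the basis $\bigcup_l\mathcal B_l$. At most $N_l^2$ entries have $l$ as the larger of their two levels. So the variances sum to at most $2\sum_lN_l^{-2}\le1$, and $\mathbb E\|Y^\pm\|^2\le26$. ∎

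### A.4 The Lower Bound

The linear part of $\mathcal F(w)$ is a multiple of $D_wH+HD_w$. The two terms could in principle cancel. This is ruled out by the symmetry of the trilinear form $(a,x,y)\mapsto(Zx)^\top D_aZy$.

**Lemma A.6.** *Let $T$ be a symmetric trilinear form on a Euclidean space, and let $A\succ0$. Put*

$$\mathcal T(a,x,y)=T(a,A^{-1/2}x,A^{1/2}y),\qquad\mathcal S(a,x,y)=\mathcal T(a,x,y)+\mathcal T(a,y,x).$$

*Then $\|\mathcal T\|\lesssim\|\mathcal S\|$, where the norms are suprema over unit vectors.*

*Proof.* Let unit vectors $a_0,x_0,y_0$ attain $\|\mathcal T\|$. Rescaling $A$ changes neither form. So assume that the components $a_<$ and $a_>$ of $a_0$, for eigenvalues below 1 and above 1, both have norm at most $2^{-1/2}$. Call a vector *low* if it lies in the spectral subspace for $(0,1]$, and *high* if it lies in that for $[1,\infty)$.

Let $x$ be low and $y$ high. Put $x'=(2A-I)x$ and $y'=(2A^{-1}-I)y$. These are again low and high, and no longer than $x$ and $y$. Since $\mathcal T(a,y,x)=\mathcal T(a,Ax,A^{-1}y)$,

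$$4\mathcal S(a,x,y)=5\mathcal T(a,x,y)+\mathcal T(a,x',y)+\mathcal T(a,x,y')+\mathcal T(a,x',y').$$

Hence $\mathcal T$ has norm at most $2\|\mathcal S\|$ on triples with $x$ low and $y$ high. It then has norm at most $3\|\mathcal S\|$ on triples with $x$ high and $y$ low.

Two more cases reduce to the first one, without increasing any norm:

- if $a$ is high and $x,y$ are low, then $\mathcal T(a,x,y)=\mathcal T(A^{1/2}y,x,A^{-1/2}a)$;
- if $a$ is low and $x,y$ are high, then $\mathcal T(a,x,y)=\mathcal T(A^{-1/2}x,A^{1/2}a,y)$.

Split $a_0$ into $a_<$, $a_>$ and a component that is both low and high. Split $x_0$ and $y_0$ orthogonally into low and high parts. Ten of the twelve resulting terms are covered above. The other two are $(a_<,\text{low},\text{low})$ and $(a_>,\text{high},\text{high})$, and by Cauchy–Schwarz they total at most $\|\mathcal T\|/\sqrt2$. Thus $\|\mathcal T\|\le30\|\mathcal S\|+\|\mathcal T\|/\sqrt2$. ∎

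**Lemma A.7.** $\mathbb E\|D_wH+HD_w\|\gtrsim\Gamma$.

*Proof.* Define $c_k'$ like $c_k$, with $D_aH+HD_a$ in place of $D_aH$. The main step is to show

$$c_{4k^5}\lesssim c_k'+1/k.\tag{11}$$

The following bound, valid at any scaling of $Z$, will be used:

$$\|D_aH\|\le\|D_aZ\|_F\|Z\|=\|Za\|\,\|Z\|.\tag{12}$$

**Rounding the spectrum.** Let $F_0$ attain $c_k'$. Put $M=Z^\top Z$, and let $Z=OM^{1/2}$ be the polar decomposition. For $0\le j<k^2$, let $P_j$ be the spectral projection of $M$ for $(e^{-(j+1)/k},e^{-j/k}]$. Set

$$F=\bigoplus_jP_jF_0,\qquad V=\bigoplus_j(\operatorname{ran}P_j\ominus P_jF_0),\qquad A=\sum_je^{-j/k}P_j\Big|_V .$$

Then $\dim F\le k^3$, $V\perp F_0$, and $A$ maps $V$ to itself. For unit $x\in V$,

$$\|ZA^{-1/2}x-Ox\|\le\tfrac1{2k},\qquad\|ZA^{1/2}x-HOx\|\le\tfrac1{2k}.$$

Apply Lemma A.6 on $V$ to $T(a,x,y)=(Zx)^\top D_aZy$. Here $\|\mathcal S\|\le c_k'+2/k$, so

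$$\|P_{OV}D_aHP_{OV}\|\lesssim c_k'+1/k\qquad\text{for unit }a\in V.$$

**The remaining directions.** The projection $R=I-P_{OV}-P_{OF}$ satisfies $\|HR\|\le e^{-k}$. For unit $a\in V$, this gives $\|D_aHR\|\le e^{-k}$ and $\|RD_aH\|\le c_k'+e^{-k}$. For unit $a\perp V\oplus F$, (12) gives $\|D_aH\|\le e^{-k/2}$. Therefore

$$\|(I-P_{OF})D_aH(I-P_{OF})\|\lesssim c_k'+1/k\qquad\text{for all unit }a\perp F.$$

The matrices $D_a^2$ sum to $I$ when $a$ runs over an orthonormal basis. So the quadratic form

$$a\mapsto\|P_{OF}D_aH\|_F^2+\|D_aHP_{OF}\|_F^2$$

has trace at most $2k^3$. It is thus at most $k^{-2}$ on unit vectors orthogonal to some subspace of dimension at most $2k^5$. Removing that subspace together with $F$ proves (11).

**Conclusion.** If $c_k'>0$, choose orthonormal $a_1,\dots,a_k$ successively with $\|D_{a_j}H+HD_{a_j}\|\ge c_k'$. As in the Dvoretzky–Rogers argument, Jensen's inequality and sign symmetry give

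$$\mathbb E\|D_wH+HD_w\|\ge c_k'\,\mathbb E\max_{j\le k}|\langle w,a_j\rangle|\gtrsim c_k'\sqrt{\log k}.$$

Next let $v$ be a unit top eigenvector of $H$. Then $(D_wH+HD_w)v=(I+H)D_wv$, so the same expectation is at least $\mathbb E\|D_wv\|\ge\sqrt{2/\pi}$. Finally, (11) and the monotonicity of $c_k$ give $\Gamma\lesssim1+\max_kc_k'\sqrt{\log k}$. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* **The Gaussian quantities.** Lemmas A.3 and A.5 give $\mathbb E\|W\|\lesssim\Gamma$. The matrix $D_wH$ is itself admissible, with $N=1$, $\beta_i=Z\hat z_i$ and seminorm $\|D_aH\|$. Lemmas A.5 and A.7 therefore give $\mathbb E\|D_wH\|\asymp\Gamma$.

Write $\Xi=(I+S)/2$, where $S$ is a diagonal sign matrix. The odd part of $\mathcal F(w)$ is $(SH+HS)/4$, and its first chaos is $(D_wH+HD_w)/\sqrt{8\pi}$. So $W$ is, in law, this matrix plus an independent centered Gaussian matrix. Jensen's inequality and Lemma A.7 give $\mathbb E\|W\|\gtrsim\Gamma$.

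**A bound at every width.** Let $\bar S$ be the average of the $m$ sign matrices, and let $v$ be a unit top eigenvector of $H$. The variable $m\|\bar Sv\|^2$ has mean 1 and second moment at most 3. By Paley–Zygmund, it exceeds $1/4$ with probability at least $3/16$.

As before, $\|\bar SH+H\bar S\|\ge\|\bar Sv\|$. Negating all weights reverses the odd part $(\bar SH+H\bar S)/4$ of $\Delta_m$ and fixes the rest. For one of these two weight configurations, $\|\Delta_m\|$ is at least the norm of the odd part. Hence

$$\Pr\big(\|\Delta_m\|>1/(8\sqrt m)\big)\ge3/32\qquad\text{for all }m\ge1.\tag{13}$$

**Proof of (2).** For $m\ge\log^4(2n)/64$, the error in Lemma A.1 is at most 30. Together with (13), this gives

$$\max(c\Gamma-30,\ 3/256)\le\sqrt m\,\mathbb E\|\Delta_m\|\le C\Gamma+30 .$$

Since $\Gamma\ge1$, (2) follows.

**Thresholds.** Changing one neuron changes $\|\Delta_m\|$ by at most $1/m$. By McDiarmid's inequality, a deviation of $x/\sqrt m$ from the mean in a given direction has probability at most $e^{-2x^2}$. With (2), this proves part 1.

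For part 2, (13) forces $t\sqrt m\ge1/8$. If $t\le\log^{-2}(2n)$, it follows that $m\ge\log^4(2n)/64$, so (2) applies. McDiarmid's inequality with $x=1$ then gives $c\Gamma\le t\sqrt m+1\le9t\sqrt m$.

Finally, $H/4\preceq K_\infty\preceq\frac12\|H\|I$. So the hypothesis of (3) puts $t=\varepsilon\lambda^+_{\min}(K_\infty)$ in the range of part 2. In that range $\log^4(2n)\le\Gamma^2/t^2$, and (3) follows. ∎

From here on, $Z$ has its original scale. The next lemma is a standard use of the Schur product theorem.

**Lemma A.8.** *If $H\succeq\mu I$ and all $\|z_i\|\ge1$, then $\lambda_{\min}(K_\infty)\ge\sqrt\mu/5$.*

*Proof.* Write $\hat H=B+\operatorname{diag}(\delta_i)$, where $\delta_i=\mu/\|z_i\|^2\le1$ and $B\succeq0$. The function $\chi$ has nonnegative Taylor coefficients, so applying it entrywise to $B$ gives a positive semidefinite matrix. Moreover,

$$\chi(1)-\chi(1-\delta)\ge\frac{\arccos(1-\delta)}{2\pi}\ge\frac{\sqrt{2\delta}}{2\pi}\qquad(0\le\delta\le1).$$

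Thus $K_\infty\succeq\operatorname{diag}\big(\|z_i\|\sqrt{2\mu}/(2\pi)\big)$. ∎

*Proof of Corollary 4.2.* Take $F$ to be the span of the top $k-1$ right singular vectors of $Z$. Then (12) gives $c_k\le\sqrt{\mu_1\mu_k}$, which is the bound on $\Gamma$.

Part 1 follows from (3) and $\|K_\infty\|\asymp\|H\|$. For part 2, $\mu_k=\lambda_k^3$, and Lemma A.8 gives $\lambda_{\min}(K_\infty)^2\ge\lambda_n^3/25$. Insert these into part 1 of Theorem 4.1. The bounds on $\lambda_k$ follow from $\operatorname{tr}G=n$ and $\lambda_n\le1$. ∎

### A.6 Proof of Theorem 4.4

Two classical facts about block-triangular truncation are needed.

- On the Schatten class $\mathfrak S_p$, $2\le p<\infty$, it has norm at most $Cp$. This is Macaev's theorem; see Gohberg and Krein (1970).
- With $J$ blocks, it increases the spectral norm by a factor at most $C\log2J$ (Kwapień and Pełczyński, 1970). The block version follows by dyadic splitting.

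**Lemma A.9.** *For causal linearized attention, $\Gamma\lesssim\lambda_1^3\ell^2$, where $\ell=\log(3n/\lambda_1)\ge1$.*

*Proof.* Temporarily divide $X$ by $\sqrt{\lambda_1}$. Then $\|X\|=1$, and its Schatten norm of order $2\ell$ is at most $(n/\lambda_1)^{1/(2\ell)}\le2$. The directions $\hat z_i$ do not change.

**A truncation inequality.** Let $A_i$ be a nondecreasing sequence of matrices between $0$ and $I$, indexed by an interval $\mathcal I\subset\{1,\dots,n\}$. Then for every vector $f$,

$$\sum_{i\in\mathcal I}\langle x_i,A_if\rangle^2\lesssim\ell^2\max_{i\in\mathcal I}f^\top A_if.\tag{14}$$

If the sequence takes at most $J$ values, $\ell$ may be replaced by $\log2J$.

To see this, let $B$ be the block row formed by the square roots of the increments of the sequence, starting from 0. Then $\|B\|\le1$ and $\|B^\top f\|^2=\max_if^\top A_if$. The vector $(\langle x_i,A_if\rangle)_i$ is a block-triangular truncation of $X_{\mathcal I}B$ applied to $B^\top f$. The two classical facts give the two claims.

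Let $S_i=\sum_{k\le i}x_kx_k^\top$, so that $z_i=S_ix_i$. Taking $A_i=S_i$ in (14) gives $\|Z\|\lesssim\ell$.

**A much smaller bound for $D_aZ$.** Fix unit vectors $a$ and $f$. Put $\delta=\ell^{-2}$ and $J=\lceil\ell^4\rceil$. Group the indices into at most $J+1$ intervals according to the value of $\lfloor Jf^\top S_if\rfloor$. Let $i'$ be the first index in the group of $i$, and set

$$V_i=S_i-S_{i'},\qquad R_i=(S_i+\delta I)^{-1},\qquad r_i=R_iV_if .$$

Then

$$\langle z_i,f\rangle=\langle x_i,S_{i'}f\rangle+\langle z_i,r_i\rangle+\langle x_i,\delta r_i\rangle .$$

Multiply by $\langle\hat z_i,a\rangle\in[-1,1]$, and bound the $\ell_2$ norm in $i$ of each term.

- The first term contributes at most $C\log2J$, by the second form of (14).
- Since $R_iV_iR_i\preceq I/\delta$ and $f^\top V_if\le1/J$, one has $\|r_i\|^2\le1/(\delta J)\le\ell^{-2}$. So the second term contributes at most $\|Za\|/\ell\lesssim1$.
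- Within a group, $\delta r_i=A_if'$, where $A_i=\delta(R_{i'}-R_i)$ and $f'=R_{i'}^{-1}f$. These $A_i$ are nondecreasing and lie between $0$ and $I$. Also
$$f'^\top A_if'=\delta f^\top(V_i-V_iR_iV_i)f\le\delta f^\top V_if .$$
The group maxima of $f^\top V_if$ sum to at most 1. By (14), the third term contributes at most $C\ell\sqrt\delta=C$.

Thus $\|D_aZ\|\lesssim\log2\ell$.

**Conclusion.** Undoing the scaling gives

$$\|H\|\lesssim\lambda_1^3\ell^2,\qquad c_1\lesssim\lambda_1^3\,\ell\log2\ell .$$

For $k\le e^{2\ell}$, this yields $c_k\sqrt{\log k}\lesssim\lambda_1^3\ell^2$. For $k>e^{2\ell}$, use $\operatorname{tr}H\le\lambda_1\|G\|_F^2\le\lambda_1^2n$. It gives $\mu_k\le\lambda_1^3/\sqrt k$, so $c_k^2\log k\le\mu_1\mu_k\log k\lesssim\lambda_1^6\ell^2$. ∎

*Proof of Theorem 4.4.* **Upper bounds.** In the causal case, $L+L^\top=G+I\succeq I$, so $\|L^\top v\|\ge\|v\|/2$ and $H\succeq\lambda_nI/4$. Lemma A.8 gives $\lambda_{\min}(K_\infty)\ge\sqrt{\lambda_n}/10$. Theorem 4.1 and Lemma A.9 then give

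$$m^\star_\varepsilon\lesssim\varepsilon^{-2}\kappa\lambda_1^5\log^4(3n/\lambda_1)+\log^4(2n).$$

The function $x^5\log^4(3n/x)$ increases on $[1,n]$, and $1\le\lambda_1\le\nu$. This proves the causal bound. The unmasked bound follows from Corollary 4.2, because

$$\max_k\min(\nu,n/k)^3\log2k\lesssim\nu^3\log(3n/\nu)$$

and $\log^4(2n)\le\varepsilon^{-2}$.

**The extremal family.** Put

$$h=\lfloor\nu/4\rfloor,\qquad q=\Big\lfloor\frac{n-2}{2h}\Big\rfloor,\qquad b=\frac{2h}\kappa .$$

Then $h\asymp\nu$, $q\ge1$, $\log2q\asymp\log(3n/\nu)$ and $b\le1/2$. Let $B$ be a $2q\times2q$ matrix with unit diagonal and $\frac12I\preceq B\preceq\frac32I$. Let $\mathbf J_h$ be the $h\times h$ all-ones matrix. Define the $n\times n$ matrix

$$G=\tfrac12(I+B\otimes\mathbf J_h)\ \oplus\ \begin{pmatrix}1&1-b\\1-b&1\end{pmatrix}\ \oplus\ I .$$

It has unit diagonal and spectrum in $[b,2h]$, so it is the Gram matrix of an allowed dataset. Its first block consists of $2q$ consecutive clusters of size $h$.

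The middle block produces two features with norms in $[1,2]$. Their angle $\vartheta$ is at most $Cb^{3/2}$ without the mask, as cubing the block shows. With the mask the features are $x$ and $x'+(1-b)x$, so $\vartheta\le C\sqrt b$.

Test $K_\infty$ on the vector whose entries at these two features are $1/\|z\|$ and $-1/\|z'\|$. This gives

$$\lambda_{\min}(K_\infty)\lesssim\chi(1)-\chi(\cos\vartheta)\lesssim\vartheta .$$

By Lemma A.8, $K_\infty\succ0$, so this also bounds $\lambda^+_{\min}(K_\infty)$.

**Causal lower bound.** Set

$$B_{2i,2j-1}=B_{2j-1,2i}=\frac1{2\pi(i-j+\frac12)}\qquad(1\le i,j\le q),$$

and let the other off-diagonal entries vanish. The Toeplitz matrix $[1/(i-j+\frac12)]$ has a symbol of modulus $\pi$, so $\|B-I\|\le1/2$.

Let $u$ and $v$ be the normalized indicators of the even and the odd clusters. Then $G\succeq\frac h4vv^\top$, and

$$u^\top Lv=\frac h{4\pi q}\sum_{1\le j\le i\le q}\frac1{i-j+\frac12}\gtrsim h\log2q .$$

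Hence $\|H\|\ge\frac h4(u^\top Lv)^2\gtrsim h^3\log^22q$. Part 2 of Theorem 4.1 gives

$$m^\star_\varepsilon\gtrsim\frac{h^6\log^42q}{b\,\varepsilon^2}\asymp\frac{\kappa\nu^5\log^4(3n/\nu)}{\varepsilon^2}.$$

**Unmasked lower bound.** Take $B=I$. The normalized indicator $u_j$ of cluster $j$ is an eigenvector of $H$ with eigenvalue $\mu=((h+1)/2)^3\ge h$. Within the clusters, all features have the same squared norm $\zeta\le\mu/h+1/8$.

Different clusters are orthogonal. So the $2q$ variables $u_j^\top D_wHu_j$ are independent centered Gaussians, each of variance $\mu^3/(h\zeta)\ge\frac89\mu^2$. By (2), $\Gamma\gtrsim h^3\sqrt{\log2q}$. Since $\varepsilon\le\log^{-2}(2n)$, formula (3) applies and gives

$$m^\star_\varepsilon\gtrsim\frac{h^6\log2q}{b^3\varepsilon^2}\asymp\frac{\kappa^3\nu^3\log(3n/\nu)}{\varepsilon^2}.\qquad∎$$
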